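# Gradient Consistency of Integral-Convolution Smoothing Beyond the Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ and $H$ be continuously differentiable, and let $G$ act componentwise by finite max-functions. Burke, Hoheisel and Kanzow (2013) proved that the integral-convolution smoothing of $g\circ G\circ H$ is gradient consistent wherever $\nabla g\ge 0$ or the Jacobian of $H$ has full row rank. For the same smoothing, we determine the weakest hypothesis that involves $H$ only through its value and the range of its Jacobian at the point. Full row rank means that all leverage scores of the Jacobian equal $1$. Using the recent solution of the Komlós conjecture, we show that scores of at least $226/227$ suffice, for every $g$, every symmetric kernel and all dimensions. For normal scale mixtures, such as the softplus and CHKS kernels, the optimal bound is $1/2$. For a Gaussian random Jacobian with $n$ columns, the number of rows that can be handled for all $g$ is of order $n^2$ if the kernel is a normal scale mixture, and of order $n$ otherwise.

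**Key Words:** Smoothing method, gradient consistency, Clarke subdifferential, vector balancing, ellipsoid fitting

**Mathematics Subject Classification (2020):** 49J52, 90C26, 90C30

## 1 Introduction

Consider the problem of minimizing

$$f(x):=g(G(H(x))),\qquad G(y):=[p_i(y_i)]_{i=1}^m, \tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ are continuously differentiable. Each $p_i:\mathbb R\to\mathbb R$ is a *finite max-function*, that is, a maximum of finitely many affine functions.

A standard approach, due to Chen and Mangasarian [6], convolves each $p_i$ with a symmetric density, the *kernel*, at a scale $\mu\downarrow0$. Limits of stationary points of the resulting smooth problems are Clarke stationary for $f$ if the smoothing is *gradient consistent* in the sense of X. Chen [7].

The main theorem of Burke, Hoheisel and Kanzow [5, Theorem 4.5] gives gradient consistency at $\bar x$ when

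$$\nabla g(G(H(\bar x)))\in\mathbb R^m_+\qquad\text{or}\qquad \operatorname{rank}H'(\bar x)=m. \tag{2}$$

In the final remarks of their preprint, they regard the rank condition as essential in general. For the plus function they conjecture that no assumption is needed, as had been asserted in [7, Theorem 1(i)]. An elementary example in Section 3 shows that an assumption is needed there as well. The question is therefore how far (2) can be relaxed.

Related work treats convex composite functions [4] and expectations of composite max integrands [3]. For definable smoothings, Schechtman [16] obtains gradient consistency on an open dense set, which need not contain the kinks of interest. Tian and So [18] characterize exactness of the Clarke sum rule for differences of convex piecewise affine functions. Their transversality condition corresponds to one case of Theorem 4.4 below. Our other conditions do not require an exact sum or chain rule, which was the tool used in [5].

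We keep the smoothing of [5] and improve its main theorem as follows.

- Theorem 3.4 gives the weakest sufficient condition that depends on $H$ only through $H(\bar x)$ and the range of $H'(\bar x)$. Both conditions in (2) are of this type.
- Theorem 4.4 gives verifiable conditions. The rank condition says that the orthogonal projector onto the range of $H'(\bar x)$ has unit diagonal. Diagonal entries of at least $226/227$ suffice for every kernel. For normal scale mixtures, entries of at least $1/2$ suffice, and this value is optimal.
- Theorem 4.7 shows that some kernel works for all problems with a given Jacobian exactly when parallel nonzero rows have equal length. Here we allow kernels without a first moment.
- Theorem 5.1 determines the order of the largest possible $m$ for Gaussian Jacobians. It is $n^2$ for normal scale mixtures and $n$ for all other kernels. The rank condition requires $m\le n$.

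Section 2 collects definitions and quoted results. Section 3 derives the first-order criterion, and Section 4 turns it into substitutes for the rank condition. Section 5 treats random Jacobians, and Section 6 contains final remarks.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $A^+$ for the pseudoinverse of $A$. Scalar functions, including $\operatorname{sgn}$, act on vectors componentwise.

## 2 Preliminaries

We denote the Clarke subdifferential by $\bar\partial f$. It has nonempty compact convex values and a closed graph, and it contains the gradient wherever that exists. For every null set $N$, [8, Theorem 2.5.1] gives

$$\bar\partial f(\bar x)=\operatorname{conv}\{\lim\nabla f(x^k)\mid x^k\to\bar x,\ x^k\notin N,\ f\text{ differentiable at }x^k\}. \tag{3}$$

For $f$ as in (1), the chain rule [8, Theorem 2.3.9] gives

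$$\bar\partial f(x)\subset\Big\{\sum_{i=1}^m \frac{\partial g}{\partial y_i}(G(H(x)))\,\eta_i\nabla H_i(x)\ \Big|\ \eta_i\in\partial p_i(H_i(x))\Big\}. \tag{4}$$

A *kernel* is a symmetric probability density $\rho$ on $\mathbb R$. Let $\zeta$ be a random variable with density $\rho$, and put

$$\sigma(t):=2\int_0^t\rho(s)\,ds=\mathbb E\operatorname{sgn}(t+\zeta).$$

This function is continuous, odd and nondecreasing, with $\sigma(\pm\infty)=\pm1$.

If $\mathbb E|\zeta|<\infty$, as assumed in [5], a finite max-function $p$ is smoothed by

$$s_p(t,\mu):=\mathbb E\,p(t-\mu\zeta).$$

Otherwise we put $s_p(t,\mu):=p(0)+\mathbb E[p(t-\mu\zeta)-p(-\mu\zeta)]$. This extension is needed only for Theorem 4.7.

Write $p(t)=\ell(t)+\sum_j\lambda_j|t-t_j|$ with $\ell$ affine, $\lambda_j>0$ and distinct $t_j$. In both cases, dominated convergence shows that $s_p(t,\mu)\to p(\bar t)$ as $t\to\bar t$, $\mu\downarrow0$, and that

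$$\frac{d}{dt}s_p(t,\mu)=\ell'+\sum_j\lambda_j\,\sigma\Big(\frac{t-t_j}{\mu}\Big). \tag{5}$$

Hence $s_f(x,\mu):=g([s_{p_i}(H_i(x),\mu)]_{i=1}^m)$ is continuously differentiable in $x$ and converges continuously to $f$. Let

$$D(\bar x):=\{\lim\nabla_xs_f(x^k,\mu_k)\mid x^k\to\bar x,\ \mu_k\downarrow0\}.$$

The smoothing is *gradient consistent* at $\bar x$ if $\operatorname{conv}D(\bar x)=\bar\partial f(\bar x)$. The inclusion "$\supset$" always holds [5, Lemma 3.1]. Thus gradient consistency is equivalent to $D(\bar x)\subset\bar\partial f(\bar x)$.

**Definition 2.1.** *Let $A$ be a matrix with rows $a_i^T$.*

*a) The* leverage scores *of $A$ are the diagonal entries of the orthogonal projector $AA^+$ onto its range.*

*b) $A$ has an* ellipsoid fit *if there is a positive semidefinite $\Gamma$ with $a_i^T\Gamma a_i=1$ for all $i$.*

*c) A kernel is a* normal scale mixture *if it is the density of $RW$, where $R>0$ and $W$ are independent and $W$ is standard normal.*

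The Gaussian kernel is a normal scale mixture. So are the logistic kernel, which yields the softplus function, and the kernel $2(s^2+4)^{-3/2}$ of the CHKS function, which is a rescaled Student density; see [2]. Compactly supported kernels are not.

We quote two recent theorems. The first settles the Komlós conjecture; see [12] for another proof.

**Theorem 2.2** (Guo, Fang and Lu [11, Theorem 1.1]). *If $v_1,\dots,v_k\in\mathbb R^m$ satisfy $\|v_j\|\le1$, there are signs $\varepsilon_j\in\{\pm1\}$ with $\|\sum_j\varepsilon_jv_j\|_\infty<3\sqrt{2\pi}$.*

The second is the existence part of the ellipsoid fitting conjecture; see also [9, 13].

**Theorem 2.3** (Misiakiewicz and Wen [14, Theorem 1.2(a)]). *Let $A\in\mathbb R^{m\times n}$ have independent standard normal entries. If $n\to\infty$ and $\limsup m/n^2<1/4$, then $A$ has an ellipsoid fit with probability tending to one.*

## 3 The weakest first-order condition

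We first show that no kernel is gradient consistent for all problems.

**Example 3.1** (Failure of gradient consistency). Fix a kernel and $\theta>1$. There is $t_0>0$ with $\sigma(\theta t_0)>\sigma(t_0)$, since otherwise $\sigma(t)=\sigma(\theta^{-k}t)\to0$ for all $t>0$.

a) Let $a\neq0$ and $f(x)=|a^Tx|-\theta^{-1}|\theta a^Tx|\equiv0$. At $x=\mu t_0a/\|a\|^2$, the smoothed gradient is $(\sigma(t_0)-\sigma(\theta t_0))a\ne0$. So gradient consistency fails at $0$.

b) Take $\theta=2$, $\epsilon:=\sigma(2t_0)-\sigma(t_0)$ and

$$f(x)=(2+\epsilon)(x)_+-(2x)_+-\epsilon(-x)_+=\epsilon x.$$

By (5), $s_f'(\mu t,\mu)=\epsilon+\sigma(t)-\sigma(2t)$. Thus $\mu t_0$ is stationary for $s_f(\cdot,\mu)$ and tends to $0$, although $f$ has no stationary point. This refutes the conjecture on the plus function mentioned in the introduction.

Now fix $\bar x$. Write $\partial p_i(H_i(\bar x))=[\beta_i-\delta_i,\beta_i+\delta_i]$ and $w:=\nabla g(G(H(\bar x)))$, and set

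$$a_i:=\nabla H_i(\bar x),\qquad c_i:=w_i\delta_i,\qquad \bar v:=\sum_{i=1}^m w_i\beta_ia_i,\qquad I:=\{i\mid c_ia_i\ne0\}.$$

Let $A$ be the matrix with rows $a_i^T$ $(i\in I)$, and let $V\subset\mathbb R^I$ be its range. We also put

$$h_i(x):=H_i(x)-H_i(\bar x),\qquad h:=(h_i)_{i\in I},\qquad L\tau:=\sum_{i\in I}c_i\tau_ia_i .$$

If $I=\emptyset$, the conditions on $A$ below are regarded as satisfied.

**Lemma 3.2.**

*a) As $x\to\bar x$ and $\mu\downarrow0$, we have $\nabla_xs_f(x,\mu)=\bar v+L\sigma(h(x)/\mu)+o(1)$.*

*b) Let $x^k\to\bar x$ with $\operatorname{sgn}h(x^k)=\tau\in\{\pm1\}^I$ for all $k$. Then every sequence $v^k\in\bar\partial f(x^k)$ converges to $\bar v+L\tau$. In particular, $\bar v+L\tau\in\bar\partial f(\bar x)$.*

*Proof.* a) Apply (5) to $p_i$ at $t=H_i(x)$. A breakpoint $t_j\neq H_i(\bar x)$ contributes $\lambda_j\operatorname{sgn}(H_i(\bar x)-t_j)+o(1)$. The derivative therefore equals $\beta_i+\delta_i\sigma(h_i(x)/\mu)+o(1)$. The claim follows from the ordinary chain rule, since $\sigma$ is bounded, $\nabla g$ and $H'$ are continuous, and $c_ia_i=0$ for $i\notin I$.

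b) For large $k$, every element of $\partial p_i(H_i(x^k))$ has the form $\beta_i+\delta_i\eta$ with $|\eta|\le1$, and $\eta=\tau_i$ if $i\in I$. So (4) gives the limit. The last assertion holds because $\bar\partial f$ has nonempty values and a closed graph. $\square$

For $y\in\mathbb R^I$ let

$$\Sigma(y):=\{\operatorname{sgn}(y+u)\mid u\in V\}\cap\{\pm1\}^I .$$

These are the sign vectors of the open cells cut out by the shifted hyperplanes $y_i+a_i^Tz=0$. The set is nonempty because all $a_i$ $(i\in I)$ are nonzero.

**Definition 3.3** (Shift condition). *The pair $(A,c)$ satisfies the* shift condition *for $\rho$ if*

$$L\sigma(y)\in\operatorname{conv}L\Sigma(y)\qquad\forall y\in\mathbb R^I. \tag{6}$$

Comparing support functions, we see that (6) is equivalent to

$$\sum_{i\in I}c_iu_i\sigma(y_i)\le\max_{\tau\in\Sigma(y)}\sum_{i\in I}c_iu_i\tau_i\qquad\forall y\in\mathbb R^I,\ u\in V. \tag{7}$$

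In particular, the condition depends on $A$ only through $V$.

**Theorem 3.4.** *Let $f$ be as in (1) and let $\rho$ be a kernel.*

*a) If the shift condition holds, then $s_f$ is gradient consistent at $\bar x$.*

*b) Suppose that (6) fails at $y$. Extend $y$ by zeros to $\mathbb R^m$, and define*

$$\tilde H(x,t):=H(\bar x)+H'(\bar x)(x-\bar x)+t^2y .$$

*Then the smoothing of $g\circ G\circ\tilde H$ is not gradient consistent at $(\bar x,0)$.*

*If $\operatorname{rank}A<n$, the extra variable is unnecessary. For a unit vector $e\in\ker A$, gradient consistency fails at $\bar x$ after substituting $t=e^T(x-\bar x)$.*

*Proof.* a) Let $v=\lim\nabla_xs_f(x^k,\mu_k)\in D(\bar x)$. Passing to a subsequence, we may assume that $h(x^k)/\mu_k\to y\in[-\infty,\infty]^I$. Lemma 3.2 a) gives $v=\bar v+L\sigma(y)$.

Let $J:=\{i\in I\mid |y_i|<\infty\}$. Fix $d\in\mathbb R^n$ and put $b_i:=c_ia_i^Td$. For $M\in\mathbb N$, define $y^M_i:=y_i$ on $J$ and $y^M_i:=M\operatorname{sgn}b_i$ on $I\setminus J$. By (7) with $u=Ad$, there is $\tau^M\in\Sigma(y^M)$ with

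$$\sum_{i\in J}b_i\sigma(y_i)+\sigma(M)\sum_{i\in I\setminus J}|b_i|\ \le\ \sum_{i\in J}b_i\tau_i^M+\sum_{i\in I\setminus J}|b_i| .$$

Some pattern $(\tau^M_i)_{i\in J}$ occurs for infinitely many $M$, and $\sigma(M)\to1$. Hence there is $z\in\mathbb R^n$ such that $y_i+a_i^Tz\ne0$ for $i\in J$ and

$$\sum_{i\in J}b_i\sigma(y_i)\le\sum_{i\in J}b_i\operatorname{sgn}(y_i+a_i^Tz).$$

Put $\tau:=\operatorname{sgn}(y+Az)\in\{\pm1\}^I$. Since $\tau_i=\sigma(y_i)$ for $i\notin J$, we get $d^Tv\le d^T(\bar v+L\tau)$.

By the mean value theorem and the continuity of $H'$,

$$\frac{h(x^k+\mu_kz)}{\mu_k}=\frac{h(x^k)}{\mu_k}+Az+o(1)\to y+Az .$$

Thus $\operatorname{sgn}h(x^k+\mu_kz)=\tau$ for large $k$, and Lemma 3.2 b) yields $\bar v+L\tau\in\bar\partial f(\bar x)$. As $d$ was arbitrary and $\bar\partial f(\bar x)$ is closed and convex, $v\in\bar\partial f(\bar x)$.

b) It suffices to prove the last assertion. The first then follows by viewing $H$ as a function of $(x,t)$ that does not depend on $t$.

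So let $t(x):=e^T(x-\bar x)$, and let $\tilde f$ be the modified composite function. It has the same $\bar v$, $A$ and $c$ as $f$, while $h$ is replaced by

$$\tilde h(x)=A(x-\bar x)+t(x)^2y .$$

At $x=\bar x+\sqrt\mu\,e$ we have $\tilde h(x)/\mu=y$. By Lemma 3.2 a), $\bar v+L\sigma(y)$ is a limit of smoothed gradients.

The zero set $N$ of the nonzero polynomial $t\prod_{i\in I}\tilde h_i$ is a null set. For $x\notin N$,

$$\operatorname{sgn}\tilde h(x)=\operatorname{sgn}\big(y+A(x-\bar x)/t(x)^2\big)\in\Sigma(y).$$

Hence (3) and Lemma 3.2 b) give $\bar\partial\tilde f(\bar x)\subset\bar v+\operatorname{conv}L\Sigma(y)$. By the choice of $y$, this set does not contain $\bar v+L\sigma(y)$. $\square$

At their base points, $H$ and $\tilde H$ have the same value, and their Jacobians have the same range. Therefore every sufficient condition that uses $H$ only through these data implies the shift condition. Part b) does not say that every individual $H$ violating (6) leads to inconsistency.

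Since (2) does not mention the kernel, we also record a kernel-free version. For $r>0$, define $T_r(y)$ by $T_r(y)_i:=\operatorname{sgn}y_i$ if $|y_i|>r$, and $T_r(y)_i:=0$ otherwise. Then

$$\sigma(y)=\int_0^\infty T_r(y)\,2\rho(r)\,dr. \tag{8}$$

**Corollary 3.5.** *The shift condition holds for all kernels if and only if $LT_r(y)\in\operatorname{conv}L\Sigma(y)$ for all $y\in\mathbb R^I$ and $r>0$.*

*Proof.* Sufficiency follows from (8). Conversely, given $y$ and $r$, the uniform density on $\{r\le|t|\le r+\epsilon\}$ satisfies $\sigma(y)=T_r(y)$ for small $\epsilon>0$. $\square$

The kernels used in this proof belong to the class considered in [5]. Since the pair $(T_r(y),\Sigma(y))$ takes finitely many values, the corollary amounts to finitely many polytope membership conditions.

## 4 Replacing the rank condition

We now look for conditions on $A$ that work for every outer function.

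**Definition 4.1** (Admissibility). *A matrix $A$ with nonzero rows is* admissible *for $\rho$ if $\sigma(y)\in\operatorname{conv}\Sigma(y)$ for all $y$.*

Applying $L$ shows that admissibility implies the shift condition for every $c$. Deleting coordinates shows that it passes to row submatrices. So if the nonzero rows of $H'(\bar x)$ form an admissible matrix, gradient consistency holds at $\bar x$ for all $g$ and all $p_i$.

Conversely, suppose that $\sigma(y)\notin\operatorname{conv}\Sigma(y)$. Choose $b$ without zero entries such that $b^T\sigma(y)>\max_{\tau\in\Sigma(y)}b^T\tau$, and choose $u\in V$ without zero entries. Then (7) fails for $c_i=b_i/u_i$. Theorem 3.4 b), with $H(x)=Ax$, $\bar x=0$, $p_i=|\cdot|$ and $g=c^T(\cdot)$, yields an inconsistent problem.

The next lemma links admissibility to vector balancing.

**Lemma 4.2.** *Let $A$ have nonzero rows indexed by $I$, and let $V$ be its range.*

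*a) Suppose that for every $J\subset I$ there is $u\in V$ with*

$$|u_i|\ge1\quad(i\in J),\qquad |u_i|\le1\quad(i\notin J). \tag{9}$$

*Then $A$ is admissible for every kernel.*

*b) The assumption of a) holds if all leverage scores of $A$ are at least $226/227$.*

*Proof.* a) Fix $y$, and let $r>0$ be different from all $|y_i|$. Take $u$ as in (9) for $J:=\{i\mid |y_i|<r\}$.

For $i\in J$ we have $r|u_i|>|y_i|$, so $\operatorname{sgn}(y_i\pm ru_i)=\pm\operatorname{sgn}u_i$. For $i\notin J$ we have $r|u_i|<|y_i|$, so $\operatorname{sgn}(y_i\pm ru_i)=\operatorname{sgn}y_i$. None of these signs is zero. Hence

$$T_r(y)=\tfrac12\operatorname{sgn}(y+ru)+\tfrac12\operatorname{sgn}(y-ru)\in\operatorname{conv}\Sigma(y).$$

Only finitely many $r$ were excluded, so (8) gives the claim.

b) Let $Q$ be the orthogonal projector onto $V^\perp$. Then $\|Qe_i\|^2=Q_{ii}\le1/227$. Given $J$, apply Theorem 2.2 to the vectors $\sqrt{227}\,Qe_i$ $(i\in J)$. We obtain a vector $\varepsilon$ with entries $\pm1$ on $J$ and $0$ elsewhere such that

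$$\|Q\varepsilon\|_\infty\le\frac{3\sqrt{2\pi}}{\sqrt{227}}<\frac12,$$

because $72\pi<227$. The vector $u:=2(\varepsilon-Q\varepsilon)$ lies in $V$ and satisfies (9). $\square$

A second source of admissibility is to realize the smoothing, to first order, as an average over random shifts of $x$. This is the idea behind mollifier subgradients [10].

Part c) of the next lemma is due to Saunderson, Chandrasekaran, Parrilo and Willsky [15, Theorem 4.2] when the scores exceed $1/2$. We use their ansatz and give a short proof that includes equality.

**Lemma 4.3.** *Let $A$ have nonzero rows $a_i^T$.*

*a) If there is a random vector $Z$ such that every $a_i^TZ$ has density $\rho$, then $A$ is admissible for $\rho$.*

*b) If $A$ has an ellipsoid fit, then $A$ is admissible for every normal scale mixture.*

*c) If all leverage scores of $A$ are at least $1/2$, then $A$ has an ellipsoid fit.*

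*Proof.* a) The random vector $\operatorname{sgn}(y+AZ)$ lies in $\Sigma(y)$ almost surely, and its mean is $\sigma(y)$.

b) Let $\rho$ be the density of $RW$, and let $\Gamma$ be an ellipsoid fit. Apply a) to $Z=RX$, where $X$ is centered Gaussian with covariance $\Gamma$ and independent of $R$.

c) Let $P:=AA^+$. Define $B_{ij}:=P_{ij}^2/P_{jj}^2$ for $i\ne j$ and $B_{ii}:=0$. Since $P^2=P$,

$$\sum_jB_{ij}\le4\sum_{j\ne i}P_{ij}^2=4P_{ii}(1-P_{ii})\le1 .$$

Thus $\xi\mapsto\mathbf 1-B\xi$ maps $[0,1]^I$ into itself. By Brouwer's theorem it has a fixed point $\xi$. For $\Delta:=\operatorname{diag}(\xi_j/P_{jj}^2)$ we get $(P\Delta P)_{ii}=\xi_i+(B\xi)_i=1$. So $\Gamma:=A^+\Delta(A^+)^T$ is an ellipsoid fit. $\square$

These lemmas lead to our main theorem.

**Theorem 4.4.** *Let $f$ be as in (1), let $\rho$ be a kernel, and let $I$, $A$, $c$ be the data at $\bar x$ from Section 3. Suppose that the rows of $A$ can be partitioned into blocks $A_1,\dots,A_q$ with*

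$$\operatorname{rank}A=\operatorname{rank}A_1+\dots+\operatorname{rank}A_q$$

*such that each block satisfies at least one of the following conditions:*

*(i) The numbers $c_i$ belonging to the block all have the same sign.*

*(ii) All leverage scores of the block are at least $226/227$.*

*(iii) The kernel is a normal scale mixture and the block has an ellipsoid fit. Such a fit exists if all leverage scores of the block are at least $1/2$.*

*Then $\operatorname{conv}D(\bar x)=\bar\partial f(\bar x)$, that is, $s_f$ is gradient consistent at $\bar x$.*

*Proof.* The space $V$ is contained in the product of the ranges of the blocks. By the rank assumption the two spaces coincide. Hence $\Sigma(y)$ is the product of the corresponding sets for the blocks, and both sides of (7) split into sums over the blocks. By Theorem 3.4 a), it suffices to verify (7) for a single block.

In cases (ii) and (iii), the block is admissible by Lemmas 4.2 and 4.3.

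In case (i), let $\varepsilon$ be the common sign, and fix $y$ and $u\in V$. Choose $u'\in V$ such that $y+u'$ has no zero entry. For large $t$, the vector $\tau:=\operatorname{sgn}(y+u'+t\varepsilon u)$ lies in $\Sigma(y)$ and satisfies $c_iu_i\tau_i=|c_iu_i|$ for all $i$. Since $|\sigma|\le1$, (7) follows. $\square$

With $q=1$, the two conditions in (2) are special cases of (i) and (ii). With two blocks of type (i), the hypothesis says that the gradients with $c_i>0$ and those with $c_i<0$ span subspaces meeting only at $0$. For piecewise affine $f$, this is the transversality condition of [18]. Since admissibility passes to row submatrices, (ii) and (iii) may also be checked on $H'(\bar x)$ itself.

**Example 4.5** (Difference operators). Let the rows of $H'(\bar x)$ be the vectors $(e_k-e_l)^T$, where $\{k,l\}$ runs through the edges of a graph. The rank condition fails as soon as the graph has a cycle. However, $\Gamma=\frac12\mathrm{Id}$ is an ellipsoid fit, so normal scale mixtures are gradient consistent for every $g$.

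If the graph is bipartite, as a pixel grid is, the indicator vector $z$ of one side gives $H'(\bar x)z\in\{\pm1\}^m$. Then (9) holds for every $J$, and every kernel is gradient consistent.

**Example 4.6** (Limits of leverage conditions).

a) For $n=1$ and $a=1$, the Jacobian in Example 3.1 a) is $(1,\theta)^T$. Its smaller leverage score is $1/(1+\theta^2)$, which tends to $1/2$ as $\theta\downarrow1$. So no bound below $1/2$ is sufficient for any kernel, and the constant in (iii) is optimal.

b) No bound below $5/9$ is sufficient for all kernels. Give $\mathbb R^9$ the coordinates $x_1,x_2,x_3$ and $u_{ij},u'_{ij}$ $(1\le i<j\le3)$. For $0<\theta<1$, let $V$ be defined by the three equations

$$x_i+x_j+\theta(u_{ij}+u'_{ij})=0,$$

and let $A$ be a matrix with range $V$.

At $\theta=1$, the Gram matrix of the three normal vectors is $3\,\mathrm{Id}+\mathbf 1\mathbf 1^T$, with inverse $\frac13\mathrm{Id}-\frac1{18}\mathbf 1\mathbf 1^T$. The projector onto $V^\perp$ then has diagonal entries $4/9$ and $5/18$. Thus the smallest leverage score of $A$ tends to $5/9$ as $\theta\uparrow1$.

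Let $\rho$ be uniform on $\{\theta\le|t|\le1\}$, and let $y:=(-\theta,-\theta,-\theta,1,\dots,1)$. Then $\sigma(y)=(0,0,0,1,\dots,1)$. A convex combination representing this vector can only use elements of $\Sigma(y)$ whose last six entries are $1$. These arise from points of $V$ with $u_{ij},u'_{ij}>-1$, and hence with $x_i+x_j<2\theta$. So at most one of their first three entries is $1$, and these three entries sum to at most $-1$. Therefore $A$ is not admissible.

If the kernel may be chosen to suit the Jacobian, the obstruction of Example 3.1 a) is the only one. For $0<\alpha\le2$, let $\rho_\alpha$ be the symmetric stable density with characteristic function $e^{-|t|^\alpha}$. For $\alpha\le1$ it has no first moment, so the extended definition of $s_p$ applies.

**Theorem 4.7.** *For a matrix $A$ with nonzero rows, the following are equivalent:*

*a) $A$ is admissible for some kernel.*

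*b) Any two parallel rows of $A$ agree up to sign.*

*c) $A$ is admissible for $\rho_\alpha$ for all sufficiently small $\alpha>0$.*

*Proof.* Clearly c) implies a). If b) fails, Example 3.1 a) gives a problem with $H(x)=Ax$ that is inconsistent for every kernel. Hence a) implies b).

Assume b). Let $a_1,\dots,a_k$ be pairwise nonparallel vectors representing all rows up to sign. By symmetry of $\rho_\alpha$ and Lemma 4.3 a), it suffices to find $Z$ such that $a_1^TZ,\dots,a_k^TZ$ all have density $\rho_\alpha$. This is trivial for $k=1$.

For $k\ge2$, choose $z_j\perp a_j$ with $a_i^Tz_j\ne0$ for all $i\ne j$. As $\alpha\downarrow0$, the matrix $M_\alpha:=(|a_i^Tz_j|^\alpha)_{i,j}$ tends to the invertible matrix $\mathbf 1\mathbf 1^T-\mathrm{Id}$. Therefore $\xi:=M_\alpha^{-1}\mathbf 1$ tends to $\mathbf 1/(k-1)$, and is positive for small $\alpha$.

Let $\zeta_1,\dots,\zeta_k$ be independent with density $\rho_\alpha$, and put $Z:=\sum_j\xi_j^{1/\alpha}\zeta_jz_j$. The characteristic function of $a_i^TZ$ is $\exp(-|t|^\alpha(M_\alpha\xi)_i)=e^{-|t|^\alpha}$. $\square$

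## 5 Random Jacobians

We now ask how many rows a typical Jacobian may have. Call $A\in\mathbb R^{m\times n}$ *defective* for $\rho$ if, for some $c\in\mathbb R^m$, the smoothing of

$$f(x)=\sum_{i=1}^mc_i|a_i^Tx| \tag{10}$$

is not gradient consistent at $0$. This is a failure with linear $g$ and $H$, without any extra variable.

**Theorem 5.1.** *For every kernel $\rho$ there is a constant $C_\rho$ with the following property. Let $A\in\mathbb R^{m\times n}$ have independent standard normal entries, where $m=m(n)$ and $n\to\infty$. Then each conclusion below holds with probability tending to one.*

*a) If $\rho$ is a normal scale mixture, then $A$ is admissible when $\limsup m/n^2<1/4$, and defective when $m\ge C_\rho n^2$.*

*b) If $\rho$ is not a normal scale mixture, then $A$ is admissible when $m\le\frac{228}{227}n$, and defective when $m\ge C_\rho n$.*

*Proof. Step 1: Admissibility.* In a), combine Theorem 2.3 with Lemma 4.3 b).

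In b), all leverage scores equal $1$ almost surely if $m\le n$. Otherwise the range of $A$ is a uniformly distributed $n$-dimensional subspace of $\mathbb R^m$. Each score is then distributed as $X/(X+Y)$, where $X$ and $Y$ are independent chi-square variables with $n$ and $m-n\le n/227$ degrees of freedom. The score is below $226/227$ exactly when $X<226Y$. By the Chernoff bound, this has probability exponentially small in $n$. A union bound over the rows and Lemma 4.2 give admissibility.

*Step 2: A test for defectiveness.* Let $a$ be standard normal in $\mathbb R^n$, and let $b$ be a random sign on the same probability space. Suppose that

$$\gamma:=\mathbb E[b\,\sigma(a^Te_1)]-\sup_{z\ne0}\mathbb E[b\operatorname{sgn}(a^Tz)]>0. \tag{11}$$

We show that, for an absolute constant $C$, the matrix $A$ is defective with probability at least $1-2e^{-n/2}$ whenever $m\ge Cn/\gamma^2$.

Let $(a_i,b_i)$ be independent copies of $(a,b)$, the $a_i^T$ being the rows of $A$. Open half-spaces through the origin have Vapnik–Chervonenkis dimension $n$. The uniform law of large numbers for such classes [19, Theorem 8.3.23], applied to the vectors $b_ia_i$, gives

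$$\mathbb E\sup_{z\neq0}\Big|\frac1m\sum_{i}b_i\operatorname{sgn}(a_i^Tz)-\mathbb E[b\operatorname{sgn}(a^Tz)]\Big|\le C_0\sqrt{n/m}$$

with an absolute constant $C_0$.

By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{n/m}$ with probability at most $e^{-n/2}$. Likewise, $\frac1m\sum_ib_i\sigma(a_i^Te_1)$ falls below its mean by $\sqrt{n/m}$ with probability at most $e^{-n/2}$. If $m>(C_0+2)^2n/\gamma^2$, then outside these two events

$$\sum_ib_i\sigma(a_i^Te_1)>\max_{z\ne0}\sum_ib_i\operatorname{sgn}(a_i^Tz). \tag{12}$$

In (10) take $c_i:=b_i/(a_i^Te_1)$, which is defined almost surely. The vector $v:=\nabla_xs_f(\mu e_1,\mu)$ does not depend on $\mu$, so $v\in D(0)$. Its first entry is the left side of (12). By (3), the right side bounds the first entry of every element of $\bar\partial f(0)$. Hence $A$ is defective.

*Step 3: For every kernel, $\gamma$ can be made at least of order $n^{-1/2}$.* Write $a=RU$, where $R=\|a\|$ and $U$ is uniform on the sphere and independent of $R$. Let $r$ be the median of $R$, and put $b:=\operatorname{sgn}(U_1)\operatorname{sgn}(R-r)$. By independence, the supremum in (11) is zero.

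With $\zeta$ independent of $U$, the function $\psi(s):=\mathbb E\,\sigma(s|U_1|)=\mathbb P(|\zeta|\le s|U_1|)$ is nondecreasing. Therefore

$$\gamma=\mathbb E|\psi(R)-\psi(r)|\ \ge\ \mathbb P(R\ge r+1)\;\mathbb P\Big(\frac{|\zeta|}{r+1}\le|U_1|<\frac{|\zeta|}{r}\Big).$$

The variable $R-\sqrt n$ converges in distribution to a centered normal variable of variance $1/2$. So $r-\sqrt n\to0$, and the first factor has a positive limit.

For the second factor, fix $M>1$ with $\mathbb P(1/M\le|\zeta|\le M)\ge1/2$. On this event, the interval for $|U_1|$ lies in $[0,M/r]$ and has length at least $1/(Mr(r+1))$. The density of $|U_1|$ is $\kappa_n(1-t^2)^{(n-3)/2}$ with $\kappa_n\sim\sqrt{2n/\pi}$. Its minimum on $[0,M/r]$ is asymptotic to $\sqrt{2n/\pi}\,e^{-M^2/2}$.

It follows that $\liminf\sqrt n\,\gamma>0$. Together with Step 2, this completes a).

*Step 4: If $\rho$ is not a normal scale mixture, $\gamma$ can be bounded below independently of $n$.* The argument is in the spirit of Schoenberg's characterization of normal scale mixtures [17].

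Let $\nu$ be the standard normal law on $\mathbb R$, with distribution function $\Phi$. For $\kappa\in\mathbb R$ put $\varphi_\kappa(t):=2\Phi(\kappa t)-1$, and put $\varphi_{\pm\infty}:=\pm\operatorname{sgn}$. For $z\ne0$,

$$\mathbb E[\operatorname{sgn}(a^Tz)\mid a^Te_1=t]=\varphi_\kappa(t),\qquad \kappa=z_1/\|(z_2,\dots,z_n)\|\in[-\infty,\infty].$$

We claim that $\sigma$ is not in the closed convex hull of the functions $\varphi_\kappa$ in $L^1(\nu)$. Otherwise there are probability measures $\pi_k$ on $[-\infty,\infty]$ with $\int\varphi_\kappa\,d\pi_k(\kappa)\to\sigma$ almost everywhere. By compactness, a subsequence converges weakly to a probability measure $\pi$. Since $\kappa\mapsto\varphi_\kappa(t)$ is continuous for $t\ne0$,

$$\sigma(t)=\int\varphi_\kappa(t)\,d\pi(\kappa)$$

holds almost everywhere, and by continuity for all $t\neq0$.

Letting $t\to\infty$ gives $\pi((0,\infty])=1$. Letting $t\downarrow0$ then gives $\pi(\{\infty\})=0$. So $\rho$ is the density of $W/\kappa$, with $W$ standard normal and $\kappa$ independent with law $\pi$. This contradicts the assumption on $\rho$ and proves the claim.

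By the Hahn–Banach theorem, there is a measurable $\omega:\mathbb R\to[-1,1]$ with

$$\gamma_0:=\int\omega\sigma\,d\nu-\sup_\kappa\int\omega\varphi_\kappa\,d\nu>0 .$$

Choose the random sign $b$ so that $\mathbb E[b\mid a]=\omega(a^Te_1)$. Then $\gamma\ge\gamma_0$ for all $n$, and Step 2 completes b). $\square$

## 6 Final remarks

Among hypotheses that use only the value of $H$ and the range of its Jacobian, the shift condition is the exact replacement for (2). Theorem 5.1 also shows in what sense the rank condition of [5] is essential. For Gaussian Jacobians, its restriction $m\le n$ has the correct order precisely for the kernels that are not normal scale mixtures.

Two quantitative questions remain open. The optimal leverage bound valid for all kernels lies between $5/9$ and $226/227$. Our proof gives the bound $1-1/(4K^2)$ for any valid Komlós constant $K$, so the value $K=6.9013$ of Akbas and Sra [1] lowers it to $190/191$. We have also not determined sharp constants in Theorem 5.1.

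The two results quoted from 2026 preprints have limited roles. Theorem 2.2 enters only through Lemma 4.2 b), and Theorem 2.3 only through the admissibility statement in Theorem 5.1 a).

## References

[1] E. Akbas and S. Sra: *Tighter bounds on Komlós discrepancy: existence and algorithmic results.* arXiv:2609.27172, 2026.

[2] D.F. Andrews and C.L. Mallows: *Scale mixtures of normal distributions.* Journal of the Royal Statistical Society, Series B 36, 1974, pp. 99–102.

[3] J.V. Burke, X. Chen, and H. Sun: *The subdifferential of measurable composite max integrands and smoothing approximation.* Mathematical Programming 181, 2020, pp. 229–264.

[4] J.V. Burke and T. Hoheisel: *Epi-convergent smoothing with applications to convex composite functions.* SIAM Journal on Optimization 23, 2013, pp. 1457–1479.

[5] J.V. Burke, T. Hoheisel, and C. Kanzow: *Gradient consistency for integral-convolution smoothing functions.* Set-Valued and Variational Analysis 21, 2013, pp. 359–376. Cited according to Preprint 309, University of Würzburg, September 2012.

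[6] C. Chen and O.L. Mangasarian: *A class of smoothing functions for nonlinear and mixed complementarity problems.* Computational Optimization and Applications 5, 1996, pp. 97–138.

[7] X. Chen: *Smoothing methods for nonsmooth, nonconvex minimization.* Mathematical Programming 134, 2012, pp. 71–99.

[8] F.H. Clarke: *Optimization and Nonsmooth Analysis.* John Wiley & Sons, New York, 1983.

[9] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu: *Sharp phase transition for ellipsoid fitting.* arXiv:2608.12415, 2026.

[10] Y.M. Ermoliev, V.I. Norkin, and R.J.-B. Wets: *The minimization of semicontinuous functions: mollifier subgradients.* SIAM Journal on Control and Optimization 33, 1995, pp. 149–167.

[11] S. Guo, E.X. Fang, and J. Lu: *Vector balancing via directional total variation.* arXiv:2609.11189, 2026.

[12] S.R. Karingula and S. Lovett: *An elementary proof of the Komlós conjecture.* arXiv:2609.20979, 2026.

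[13] F. Koehler and Y. Sohn: *Universality and sharp thresholds for ellipsoid fitting.* arXiv:2608.27372, 2026.

[14] T. Misiakiewicz and G.G. Wen: *The sharp SAT/UNSAT phase transition in random ellipsoid fitting.* arXiv:2608.10184, 2026.

[15] J. Saunderson, V. Chandrasekaran, P.A. Parrilo, and A.S. Willsky: *Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting.* SIAM Journal on Matrix Analysis and Applications 33, 2012, pp. 1395–1416.

[16] S. Schechtman: *The gradient's limit of a definable family of functions admits a variational stratification.* arXiv:2402.08272.

[17] I.J. Schoenberg: *Metric spaces and completely monotone functions.* Annals of Mathematics 39, 1938, pp. 811–841.

[18] L. Tian and A.M.-C. So: *Testing approximate stationarity concepts for piecewise affine functions.* arXiv:2501.03224, 2025.

[19] R. Vershynin: *High-Dimensional Probability.* Cambridge University Press, 2018.
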